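# A sharp noise threshold for the locked evolution of self-designing AIs

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris (2026) modeled self-designing AIs as a population moving down a tree of programs. He proved that bounded fitness converges to its best reachable value $f^*$ under $\eta$-locking, which gives each program a probability at least $\eta$ of leaving a permanent line of exact copies. We determine how much evaluation noise this guarantee can tolerate. Suppose that every program, including each successive locked copy, reproduces in proportion to its true fitness times an independent log-normal error of log-variance $\sigma^2$. The outcome changes at
$$\eta_c=1-e^{-\sigma^2/8}.$$
If $\eta>\eta_c$, then on every tree with bounded fitness, almost surely, locked programs take over and the share with fitness at most $e^{-2\sigma^2}f^*$ vanishes exponentially. If $\eta\le\eta_c$, we construct a tree with bounded fitness and bounded branching on which, almost surely, locked programs do not take over and mean fitness keeps returning arbitrarily close to zero. The worst-case guarantee is thus discontinuous at $\eta_c$. At every noise level there are also trees on which mean fitness converges to any prescribed value between $e^{-\sigma^2/2}f^*$ and $f^*$. When $\eta>1-e^{-\sigma^2/2}$, the value $e^{-\sigma^2/2}f^*$ is the exact worst case.

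## 1 Introduction

When AI systems design their successors, humans may still decide how much each system reproduces. Harris (2026) described this situation by a tree of programs, with transition probabilities set by the programs and a fitness function set by humans. His main theorem says that $\eta$-locking, for any $\eta>0$, drives bounded fitness to its supremum $f^*$. He also showed that locked copies eventually make up almost the whole population.

To avoid rewarding deception, Harris suggests allocating resources by automated assessment, and notes that such assessment may be noisy. His theorem, however, gives a program and all its locked copies exactly the same reproductive success. We ask how far the theorem extends when each program is scored afresh, with an error that treats all programs alike.

Two effects compete. A locked line multiplies its errors together, whereas a branching lineage spreads its mass over many errors and gains from the lucky ones. On the other hand, the branching lineage loses a fraction $\eta$ of its offspring to locking in each generation. Write
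$$\lambda=\log\frac1{1-\eta}$$
for this cost. Comparing expected masses shows that locking wins if $\lambda>\sigma^2/2$. The true threshold is four times smaller.

Our results concern Harris's infinite-population model with bounded fitness and independent log-normal errors of a common variance. They are as follows.

- **A floor above the threshold.** If $\lambda>\sigma^2/8$, then on every tree the locked programs take over, and fitness is eventually above $e^{-2\sigma^2}f^*$ outside an exponentially small share (Theorem 5.3).
- **Collapse at and below it.** If $\lambda\le\sigma^2/8$, there is a tree of bounded branching on which both conclusions fail, and mean fitness has limit inferior zero. When the inequality is strict, mean fitness can fall below $t^{-\alpha}f^*$ at infinitely many times $t$, for any given $0<\alpha<\sigma^2/8-\lambda$ (Theorem 6.2).
- **A loss at every noise level.** No choice of $\eta$ guarantees more than $e^{-\sigma^2/2}f^*$. This value is guaranteed if $\lambda>\sigma^2/2$ (Section 4).

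All of these statements hold almost surely. They do not determine the exact positive floor when $\sigma^2/8<\lambda\le\sigma^2/2$.

Several ingredients are familiar. The gap between expected and typical growth in a random environment is classical (Lewontin and Cohen 1969), and Gueudré, Dobrinevski and Bouchaud (2014) studied how spreading mass recovers part of it. Our population size is the partition function of a directed polymer on a tree (Derrida and Spohn 1988). The closest model we know is that of Madras and Yıldırım (2017), in which one distinguished branch or subtree competes with the bulk of a regular tree. Here a ray leaves every unlocked vertex, and the tree, transition probabilities and fitnesses are arbitrary. The main difficulty is to obtain a bound that holds for all of these choices and has the right threshold.

Noisy selection in other models has been studied by Mallein et al. (2025) and by Fackeldey and Schütte (2026). Recent work on AI evolution treats misspecified evaluation targets (Lo and Zhao 2026) and the control of unauthorized reproduction (Cadotte 2026). We know of no earlier threshold for $\eta$-locking under noise.

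## 2 Locked evolution with noisy evaluation

### 2.1 Formal model

Programs form a countable tree with root $o$, and $|n|$ denotes the depth of program $n$. Each program has a true fitness $f_n\ge0$ and assigns probabilities $Q_{mn}>0$, summing to one, to its children $m$. A program is *reachable* if all its strict ancestors have positive fitness. Let $f^*$ be the supremum of $f_n$ over reachable programs.

**Definition 2.1** ($\eta$-locking; Harris 2026). Fix $0<\eta<1$. We require each program $n$ to have a *locked ray*: an infinite line of descent that starts at a child of $n$, is entered with probability at least $\eta$, continues with probability one, and consists of programs of fitness $f_n$. We fix one such ray for each program. Programs on these rays are *locked*, and all others are *unlocked*. A *system* is a tree, together with $Q$ and $f$, that satisfies this condition and has $0<f^*<\infty$.

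Fix $\sigma>0$, and give the programs independent errors $X_n\sim N(0,\sigma^2)$. Successive copies on a locked ray are different vertices, so they have different errors. The system does not depend on the errors. Starting from unit mass at the root, masses evolve by
$$y_m(t+1)=Q_{mn}\,f_n\,e^{X_n}\,y_n(t),\qquad m\text{ a child of }n.$$
The total mass, population shares and mean true fitness are
$$Z(t)=\sum_n y_n(t),\qquad x_n(t)=\frac{y_n(t)}{Z(t)},\qquad \langle f(t)\rangle=\sum_n x_n(t)f_n.$$

A common factor in all reproductive rates does not affect the shares. We could therefore replace $e^{X_n}$ by the unbiased multiplier $e^{X_n-\sigma^2/2}$. For the same reason, **we normalize $f^*=1$ in all proofs**. Throughout,
$$\Delta=\sigma^2/2,\qquad \rho=\sigma^2/8=\Delta/4.$$
Thus $\eta>\eta_c$ means $\lambda>\rho$.

### 2.2 Founders

The *founder* of a program is its most recent unlocked ancestor, or the program itself if it is unlocked. Fix a time $t\ge1$. Each unlocked program $n$ of depth $s\le t$ founds exactly one program of generation $t$. The $t$ strict ancestors of that program form the *path* of $n$. Let $S_n$ be the sum of their errors.

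Let $n_0=o,\dots,n_s=n$ be the line of descent to $n$, and let $q_n$ be the product of the transition probabilities along it. Put
$$\phi_n=f_{n_0}\cdots f_{n_{s-1}}\,f_n^{\,t-s},\qquad w_n=q_n\phi_n,\qquad Y_n=w_ne^{S_n},$$
with $0^0=1$. The program founded by $n$ has mass between $\eta Y_n$ and $Y_n$. We ignore founders with $w_n=0$. For a set $P$ of founders, $w(P)$ and $Y(P)$ denote the corresponding sums.

For an unlocked program $v$ and $s\ge|v|$, locking gives
$$\sum_{\substack{n\text{ unlocked},\ |n|=s\\ n\text{ descended from }v}}q_n\le e^{-\lambda(s-|v|)}q_v.\tag{1}$$

**Lemma 2.2** (A baseline for total mass). *Let $f^*=1$. For every $\varepsilon>0$, almost surely $Z(t)\ge e^{-\varepsilon t}$ for all large $t$.*

*Proof.* Choose a reachable program of fitness greater than $e^{-\varepsilon/2}$, and apply the strong law of large numbers along its locked ray. ∎

## 3 How much a family of lineages gains from noise

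We first measure the benefit of branching over a fixed horizon $t$. A *budget* is a function $H:\{0,\dots,t-1\}\to[0,\infty]$. One should think of $e^{H(j)}$ as the number of lineages available at depth $j$.

**Definition 3.1** (Gain of a budget). Let $F(\theta)=2\theta-\theta^2$, and define
$$G(H)=\max\Big\{\Delta\sum_{i<t}F(\theta_i):\ \theta\in[0,1]^t,\quad \Delta\sum_{i\le j}\theta_i^2\le H(j)\ \text{ for all }j\Big\}.$$

This is a form of the variational formula for the generalized random energy model (Derrida and Gardner 1986; Bovier and Kurkova 2004). We need estimates that are uniform over irregular trees, so we prove them here.

The gain is nondecreasing in $H$. For a constant $D\ge0$ it satisfies
$$G(H+D)\le G(H)+2\sqrt{\Delta Dt}.\tag{2}$$
To see this, take $\theta$ feasible for $H+D$. Split $\theta_i^2=\theta_i'^2+\theta_i''^2$, assigning the first $D$ units of the cost $\Delta\sum\theta_i^2$ to $\theta''$, or all of it if there is less. Then $\theta'$ is feasible for $H$, and $F(\theta_i)\le F(\theta_i')+2\theta_i''$. Cauchy–Schwarz gives (2).

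### 3.1 Upper and lower estimates

Let $\mu$ be a deterministic probability measure on lines of descent $p=(v_0=o,\dots,v_{t-1})$. Write $\mu(v)$ for the measure of those through $v$, and set
$$S(p)=\sum_{i<t}X_{v_i},\qquad W_\mu=\sum_p\mu(p)e^{S(p)}.$$

**Lemma 3.2** (The gain determines growth). *For each $\varepsilon>0$ there are $c>0$ and $t_0$, depending only on $\varepsilon$ and $\sigma$, such that the following hold for $t\ge t_0$.*

*(a) If $\mu(v)\le e^{-H(|v|)}$ for every $v$ of depth less than $t$, then $\log W_\mu\ge G(H)-\varepsilon t$ with probability at least $1-e^{-ct}$.*

*(b) Suppose that, whenever $H(j)<\Delta t$, at most $e^{H(j)}$ programs of depth $j$ have $\mu(v)>0$. Then $\log W_\mu\le G(H)+\varepsilon t$ with probability at least $1-e^{-ct}$.*

*Proof.* Given $\theta\in[0,1]^t$, put
$$L_j(p)=\sum_{i\le j}(\theta_iX_{v_i}-\Delta\theta_i^2),\qquad L=L_{t-1}.$$
Each $e^{L_j(p)}$ has mean one.

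(a) Choose $\theta$ attaining $G(H)$. Call $p$ *good* if $L_j\le H(j)+t^{2/3}$ for all $j$, and $S-L\ge G(H)-t^{2/3}$. Under the law with density $e^{L(p)}$, the error $X_{v_i}$ has mean $2\Delta\theta_i$. Hence $L_j$ has mean at most $H(j)$, and $S-L$ has mean $G(H)$. All these variables are Gaussian with variance at most $\sigma^2t$. It follows that
$$M=\sum_p\mu(p)e^{L(p)}\mathbf 1_{\{p\text{ good}\}}$$
has mean at least $1/2$ for large $t$.

If the last common program of $p$ and $p'$ has depth $j$, then
$$\mathbb E\big[e^{L(p)}\mathbf 1_{\{p\text{ good}\}}e^{L(p')}\big]=\mathbb E\big[e^{L(p)}\mathbf 1_{\{p\text{ good}\}}e^{L_j(p)}\big]\le e^{H(j)+t^{2/3}}.$$
Such pairs have $\mu\otimes\mu$ measure at most $e^{-H(j)}$. Thus $\mathbb EM^2\le te^{t^{2/3}}$. Since $W_\mu\ge Me^{G(H)-t^{2/3}}$, the Paley–Zygmund inequality gives
$$\mathbb P\big(\log W_\mu\ge G(H)-t^{2/3}-\log4\big)\ge e^{-t^{2/3}}/(16t).\tag{3}$$

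We strengthen this by concentration, a device used by Frieze (1990). A $K$-Lipschitz function of independent standard Gaussians exceeds its mean by $x$ with probability at most $e^{-x^2/2K^2}$, and the same holds for the lower tail (Boucheron, Lugosi and Massart 2013, Theorem 5.6). The derivatives of $\log W_\mu$ with respect to the $X_v$ lie in $[0,1]$ and sum to $t$, so we may take $K=\sigma\sqrt t$. Infinite support is handled by monotone approximation, since $\mathbb EW_\mu=e^{\Delta t}$.

Comparing the upper tail with (3) yields $\mathbb E\log W_\mu\ge G(H)-O(t^{5/6})$. The lower tail now proves (a).

(b) Constraints with $H(j)\ge\Delta t$ are redundant, so drop them. Let $D=\delta t$, where $\delta>0$. The point $\theta=0$ is strictly feasible for $H+D$. Lagrange duality therefore gives multipliers $\ell_j\ge0$, indexed by the remaining constraints, such that
$$G(H+D)=\sum_j\ell_j(H(j)+D)+\Delta\sum_i\theta_i,\qquad \theta_i=\Big(1+\sum_{j\ge i}\ell_j\Big)^{-1}.$$
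Here we used $\max_{0\le x\le1}(2x-bx^2)=1/b$ for $b\ge1$. With this choice of $\theta$, every path satisfies
$$S=L+\sum_j\ell_jL_j+\Delta\sum_i\theta_i.$$

The variable $L_j$ depends only on the path's program at depth $j$. By Markov's inequality and a union bound, with probability at least $1-(t+1)e^{-D}$ we have both $\sum_p\mu(p)e^{L(p)}\le e^D$ and $L_j\le H(j)+D$ for every remaining $j$ and every supported path. On this event, $\log W_\mu\le D+G(H+D)$. Apply (2) and take $\delta$ small. ∎

### 3.2 Splitting an arbitrary tree into regular pieces

The two parts of Lemma 3.2 agree only when mass is spread evenly. We arrange this by a decomposition of the kind used in fractal geometry (Keleti and Shmerkin 2019, following Bourgain).

**Lemma 3.3** (Regular decomposition). *Fix $\delta>0$. There is $C=C(\delta,\sigma)$ such that, for large $t$, any set of founders of one depth $s\le t$ splits into at most $t^C$ pieces and a remainder of $w$-weight at most $e^{-(\Delta+1)t}$.*

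*Each piece $P$ has a finite nondecreasing budget $H$, constant from $s$ on, for which the path measure $\mu$ induced by $w/w(P)$ on $P$ satisfies*

1. *$\mu(v)\le e^{-H(|v|)+\delta t}$ for all $v$ of depth less than $t$;*
2. *if $H(j)<\Delta t$, at most $e^{H(j)+\delta t}$ programs of depth $j$ have $\mu(v)>0$.*

*Proof.* Let $\nu$ be the normalized $w$-measure on the founders not yet removed. Label a founder with path $(v_j)$ by the function
$$H(j)=\min\Big\{\delta t\Big\lfloor\frac{-\log\nu(v_j)}{\delta t}\Big\rfloor,\ \Delta t\Big\}.$$
This function is nondecreasing and constant from $s$ on. Its values lie in a fixed set of size at most $\Delta/\delta+2$. There are therefore at most $K=(t+1)^{\Delta/\delta+2}$ labels.

Take a label class $P$ with $\nu(P)\ge1/K$. At its supported programs, $\mu(v)\le K\nu(v)\le Ke^{-H(|v|)}$, which gives property 1 for large $t$. If $H(j)<\Delta t$, each of its supported programs of depth $j$ has $\nu(v)>e^{-H(j)-\delta t}$. This gives property 2.

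Remove $P$ and repeat. The initial weight is at most one by (1), and each removal multiplies it by at most $1-1/K$. So $\lceil K(\Delta+1)t\rceil$ removals suffice. ∎

## 4 Any amount of noise can cost fitness

**Example 4.1** (Permanent loss). Fix $e^{-\Delta}<a<1$. Give the root fitness one, and send a fraction $\eta$ of its offspring to its locked ray. Divide the rest among children $k=2,3,\dots$ in proportion to $1/(k\log^2k)$. Each of these has fitness $a$ and enters its own locked ray with probability one.

At time $t$, consider the children with $k\ge e^{\Delta t}$. Their total probability is of order $1/t$. Their normalized weights are at most $e^{-\Delta t}$ for large $t$. Lemma 3.2(a) applies with $H(0)=0$ and $H(j)=\Delta t$ for $j\ge1$, for which $G(H)=\Delta(t-1)$.

By Borel–Cantelli, the mass of fitness $a$ is almost surely at least $(ae^\Delta)^te^{-o(t)}$. The root's ray has mass $e^{o(t)}$. Hence $\langle f(t)\rangle\to a$ almost surely, although $f^*=1$.

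This loss is the worst possible in two senses.

**Proposition 4.2** (Two exact floors). *In every system, almost surely,*
$$\liminf_{t\to\infty}\Big(\prod_{s<t}\langle f(s)\rangle\Big)^{1/t}\ge e^{-\sigma^2/2}f^*.$$
*If $\lambda>\sigma^2/2$, then also $\liminf_t\langle f(t)\rangle\ge e^{-\sigma^2/2}f^*$ almost surely.*

*Proof.* Given the errors at depths less than $t$, the mean of $Z(t+1)$ is $e^\Delta\langle f(t)\rangle Z(t)$. So $Z(t)/\prod_{s<t}(e^\Delta\langle f(s)\rangle)$ is a nonnegative martingale, and is almost surely bounded. Lemma 2.2 gives the first claim.

For the second, fix $a<e^{-\Delta}$. By (1), the expected mass at time $t$ with fitness at most $a$ is at most
$$\sum_{s\le t}e^{-\lambda s}a^{t-s}e^{\Delta t}\le(t+1)\max\{e^{\Delta-\lambda},ae^\Delta\}^t.$$
This decays exponentially. Markov's inequality, Borel–Cantelli and Lemma 2.2 show that the share of these programs tends to zero. Let $a$ increase to $e^{-\Delta}$ along a sequence. ∎

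The first bound holds for every $\eta$. Thus mean fitness can never tend to zero, and any collapse must be followed by a recovery.

## 5 Above the threshold: a floor on every tree

The strategy is to show that a late or unfit founder is outcompeted by the locked copies of one of its own ancestors, or else by the baseline of Lemma 2.2. For this we must bound what a lineage gains by continuing to branch.

### 5.1 The value of further branching

For a budget $H$ and $j\ge0$, let $H^j(i)=H(\min\{i,j\})$. This is the budget when branching stops at depth $j$. Put $H^{-1}=0$, and define
$$d_0=\frac1t,\qquad d_j=\frac1{(t-j)(t-j+1)}\quad(1\le j<t).$$
Then $d_0+\dots+d_j=1/(t-j)$. The following inequality is the source of the constant $\rho=\Delta/4$.

**Lemma 5.1** (Branching is worth at most $\rho$ per generation on a logarithmic average). *For every nondecreasing budget $H$ and every $0\le J<t$,*
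$$\sum_{j=0}^Jd_j\big(G(H)-G(H^{j-1})\big)\le3.96\,\Delta+\rho\,T,\qquad T:=\sum_{j=1}^J\frac1{t-j}.$$

*Proof.* Choose $\theta$ attaining $G(H)$. Sorting its entries into increasing order preserves feasibility and value, so assume that they are sorted.

*Step 1: a competitor for the smaller budget.* Fix $j\le J$ and put $k=t-j$. By continuity there is $h=h_j\in[0,\theta_j]$ with
$$\sum_{i<j}(\theta_i^2-h^2)_+=kh^2.\tag{4}$$
The vector $\theta_i'=\min\{\theta_i,h\}$ has $\sum_i\theta_i'^2=\sum_{i<j}\theta_i^2$. It is therefore feasible for $H^{j-1}$.

For $\theta_i>h>0$ we have $F(\theta_i)-F(h)\le(1/h-1)(\theta_i^2-h^2)$. By (4), the indices $i<j$ thus lose at most $k(h-h^2)$ in total. This also holds when $h=0$. The indices $i\ge j$ lose $\sum_{i\ge j}F(\theta_i)-k(2h-h^2)$. Adding these,
$$\frac{G(H)-G(H^{j-1})}{\Delta}\le\frac k4+\sum_{i\ge j}\Big(F(\theta_i)-\frac14-h\Big).\tag{5}$$

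*Step 2: level sets.* For $0<y<3/4$, let $z=1-\sqrt{3/4-y}$, so that
$$y=F(z)-\tfrac14=z-(z-\tfrac12)^2\le z.$$
Let $K=K(y)$ count the indices with $\theta_i>z$, and put $r=r(y)=1-y^2/z^2$. Since $\theta$ is sorted, the sum in (5) is at most
$$\int_0^{3/4}\min\{k,K\}\,\mathbf 1_{\{y>h\}}\,dy.$$

We claim that $y>h$ implies $k\ge rK$. This is clear if $K\le k$. Otherwise $K-k$ indices below $j$ have $\theta_i>z$. Then (4) gives $(K-k)(z^2-y^2)\le ky^2$, which is the claim.

*Step 3: summation.* Multiply (5) by $d_j$ and sum over $j\le J$. The terms $k/4$ contribute at most $(1+T)/4$.

For $j\ge1$ the weight is $1/(k(k+1))$. For $j=0$ it is $\sum_{k\ge t}1/(k(k+1))$, and $\min\{k,K\}=K$ throughout that range. So, for $K\ge1$ and $r>0$, the summed integrand is at most
$$\sum_{k\ge rK}\frac{\min\{k,K\}}{k(k+1)}=\sum_{k=\lceil rK\rceil}^{K-1}\frac1{k+1}+1\le1+\log\frac1r.$$
It is zero if $K=0$, and $r=0$ only at $y=1/2$.

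Finally, $1/r\le z/(z-y)=z/(z-\frac12)^2$. Substitute $x=1-z$ and use $\log z\le-x$ to obtain
$$\int_0^{3/4}\log\frac1r\,dy\le-\int_0^{\sqrt3/2}2x^2\,dx-\int_0^14x\log|x-\tfrac12|\,dx=-\frac{\sqrt3}4+2+2\log2<2.96.$$
The total is at most $(1+T)/4+3/4+2.96$. ∎

### 5.2 Late or unfit founders lose to an ancestor

Assume $\lambda>\rho$. Choose $\beta\in(0,1/2)$ with $(\lambda-\rho)\log(1/(2\beta))\ge4\Delta$, and put $\gamma=\beta\Delta/25$. Call a founder $n$ *bad at time $t$* if
$$|n|>(1-\beta)t\qquad\text{or}\qquad f_n\le e^{-4\Delta}.$$

Let $n$ have depth $s$ and ancestors $n_0,\dots,n_s=n$. Given a finite nondecreasing budget $H$ that is constant from $s$ on, define
$$V_{-1}(n)=0,\qquad V_j(n)=\log\phi_{n_j}-\lambda j+G(H^j)\quad(0\le j\le s).$$
The quantity $V_j$ is a proxy for the logarithm of the mass obtained by locking at depth $j$. The value $V_{-1}$ represents the baseline.

**Lemma 5.2** (Ancestor comparison). *If $t\ge1/\beta$ and $n$ is bad, then $V_j(n)\ge V_s(n)+\gamma t$ for some $j\in\{-1,\dots,s-1\}$.*

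*Proof.* Put $J=\min\{s,\lfloor(1-\beta)t\rfloor\}$ and $\omega_j=1/(t-\min\{j,J\})$. Summation by parts gives
$$\Lambda:=\sum_{j=0}^s\omega_j(V_j-V_{j-1})=\sum_{j=0}^Jd_j(V_s-V_{j-1}).\tag{6}$$
We bound the contributions of the three terms of $V_j$ to $\Lambda$.

Write $g_j=\log f_{n_j}\le0$ and $g_{-1}=0$. With $\phi_{n_{-1}}=1$, the increment of $\log\phi_{n_j}$ is $(t-j)(g_j-g_{j-1})$, read as zero if $j=t$. The numbers $u_j=(t-j)\omega_j$ are nonnegative and nonincreasing, and equal one for $j\le J$. So, with $s'=\min\{s,t-1\}$, fitness contributes
$$\sum_{j<s'}(u_j-u_{j+1})g_j+u_{s'}g_{s'}.$$
This is always nonpositive, and it equals $g_s$ if $J=s$.

The locking term contributes at most $-\lambda T$, with $T$ as in Lemma 5.1. The gain contributes at most $3.96\Delta+\rho T$, by the same summation by parts and Lemma 5.1.

If $s\le(1-\beta)t$, then $J=s$ and $g_s\le-4\Delta$. Otherwise $T\ge\log(t/(t-J))\ge\log(1/(2\beta))$, so $(\lambda-\rho)T\ge4\Delta$. In both cases $\Lambda\le-\Delta/25$.

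The weights on the right of (6) are positive and sum to $1/(t-J)\le1/(\beta t)$. Hence one of the differences $V_s-V_{j-1}$ is at most $-\gamma t$. ∎

**Theorem 5.3** (Above the threshold, locking wins and fitness has a floor). *Suppose $\eta>1-e^{-\sigma^2/8}$. There are $\beta,c>0$, depending only on $\eta$ and $\sigma$, such that the following holds almost surely in every system. For all large $t$, all but a share $e^{-ct}$ of the population has fitness greater than $e^{-2\sigma^2}f^*$ and a founder of depth at most $(1-\beta)t$.*

*In particular, the locked share tends to one, and $\liminf_t\langle f(t)\rangle\ge e^{-2\sigma^2}f^*$.*

*Proof.* Put $\varepsilon=\min\{\gamma,1\}/4$, and choose $\delta>0$ with $2\sqrt{2\Delta\delta}\le\varepsilon/2$. For each $s\le t$, apply Lemma 3.3 to the bad founders of depth $s$.

The remainders have expected total $Y$-mass at most $(t+1)e^{-t}$. Almost surely this mass is eventually at most $e^{-t/2}$, and hence at most $e^{-t/4}Z(t)$ by Lemma 2.2.

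Now consider a piece $P$, of depth $s$ and budget $H$. Lemma 3.2(b), applied to $H+\delta t$, and (2) give
$$Y(P)\le w(P)e^{G(H)+\varepsilon t}\tag{7}$$
outside an event of exponentially small probability. By Lemma 5.2 and the pigeonhole principle, there are an index $j<s$ and a subset $P'\subseteq P$ such that
$$w(P')\ge\frac{w(P)}{t+1},\qquad V_j(n)\ge V_s(n)+\gamma t\quad\text{for all }n\in P'.$$
Neither choice depends on the errors.

Suppose first that $j=-1$. Then $\phi_ne^{G(H)}\le e^{\lambda s-\gamma t}$ on $P'$. Multiplying by $q_n$ and using (1) gives $w(P')e^{G(H)}\le e^{-\gamma t}$. On the baseline event of Lemma 2.2, this is at most $e^{-(\gamma-\varepsilon)t}Z(t)$.

Suppose next that $j\ge0$. Push the measure $w/w(P')$ on $P'$ forward by sending each founder to its ancestor $v$ of depth $j$. Call the result $\mu'$, and regard it as a measure on the paths of these ancestors, which follow their locked rays after depth $j$. Property 1 of Lemma 3.3 gives
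$$\mu'(u)\le(t+1)e^{-H^j(|u|)+\delta t}$$
for every program $u$ of depth less than $t$. Lemma 3.2(a), applied to $(H^j-2\delta t)_+$, and (2) therefore give
$$W_{\mu'}\ge e^{G(H^j)-\varepsilon t}\tag{8}$$
outside an event of exponentially small probability.

For $n\in P'$ descended from $v$, the choice of $j$ says that
$$\phi_ne^{G(H)}\le e^{-\gamma t+\lambda(s-j)}\phi_ve^{G(H^j)}.$$
Multiply by $q_n$, sum over these $n$, and use (1). This yields
$$w(P')\mu'(v)e^{G(H)}\le e^{-\gamma t}w_ve^{G(H^j)}.$$
Multiply by $e^{S_v}$ and sum over $v$. Since $\sum_vY_v\le Z(t)/\eta$, inequality (8) gives
$$w(P')e^{G(H)}\le\eta^{-1}e^{-(\gamma-\varepsilon)t}Z(t).$$

In both cases, (7) now implies
$$Y(P)\le(t+1)\,\eta^{-1}e^{-\gamma t/2}Z(t).$$
There are only polynomially many pieces at time $t$. By Borel–Cantelli, (7) and (8) almost surely hold for all of them at all large times. Summing over the pieces proves the theorem, since $4\Delta=2\sigma^2$. ∎

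## 6 At and below the threshold: collapse

We now build a lineage that branches at exponential rate $\rho$. This corresponds to $\theta=1/2$ in Definition 3.1. At a chosen horizon its unlocked programs will, with probability bounded below, hold a fixed fraction of the population. If $\lambda<\rho$, there is enough slack to lower their fitness along the way.

In this section, $c$ and $C$ are positive constants independent of the horizon. We use one Gaussian estimate. If $S\sim N(0,\sigma^2k)$ with $k\ge1$, then for every real $x$,
$$\mathbb P(S\ge x)\le\mathbb E\min\{1,e^{S-x}\}\le Ck^{-1/2}e^{\rho k-x/2}.\tag{9}$$
Indeed, $\min\{1,e^u\}=e^{u/2}e^{-|u|/2}$. Tilting by $e^{S/2}$, whose mean is $e^{\rho k}$, leaves a density bounded by $(2\pi\sigma^2k)^{-1/2}$.

### 6.1 A cascade of designs

Fix a horizon $t$. For $0\le j\le t$, put
$$b_j=\min\{j,t-j\}^{2/3},\qquad M_j=\sqrt{j+1}\,e^{\rho j+b_j}.$$
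For $i\le j$ we have $b_i\le b_j+(j-i)^{2/3}$, and so $M_i\le CM_j$. Let $N_j$ be the largest power of two not exceeding $\max_{i\le j}M_i$. Then $N_0=1$ and $M_j/2\le N_j\le CM_j$. The ratios $N_{j+1}/N_j$ are integers bounded in terms of $\sigma$ alone.

A *cascade* with fitnesses $a_0,\dots,a_t\in(0,1]$ has $N_j$ unlocked programs at depth $j$, all of fitness $a_j$. For $j<t$, each sends a fraction $\eta$ of its offspring to its locked ray. It divides the rest equally among $N_{j+1}/N_j$ unlocked children.

Start the cascade with unit mass, and put
$$\phi_j=a_0\cdots a_{j-1}a_j^{t-j},\qquad m=\frac{e^{-\lambda t}\phi_te^{\Delta t}}{N_t}.$$
Let $Z_j$ be the mass at time $t$ whose founders have depth $j$.

**Lemma 6.1** (Mass in a cascade). *There are $c_0,C>0$, depending only on $\sigma$, such that for large $t$:*

*(a) with probability at least $c_0$, some unlocked program at time $t$ has mass at least $m$;*

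*(b) for all $u_0,\dots,u_t\ge0$ and $A>0$,*
$$\mathbb P\Big(\sum_ju_jZ_j\ge Am\Big)\le\frac C{\sqrt A}\sum_{k=0}^t\Big(u_{t-k}\,\frac{\phi_{t-k}}{\phi_t}\,e^{k^{2/3}-(\rho-\lambda)k}\Big)^{1/2}.$$

*Proof.* (a) We use a second moment with a barrier, in the manner of Bramson (1978). Consider the $N_{t-1}$ paths to unlocked programs of depth $t-1$. Let $S^{(i)}$ be the sum of the first $i$ errors on a path. Call the path *successful* if
$$S^{(t)}\in[\Delta t,\Delta t+1],\qquad S^{(i)}\le\Delta i+b_i+B\quad(1\le i<t).$$
A successful path gives each of its unlocked children mass at least $m$.

The bridge $S^{(i)}-(i/t)S^{(t)}$ is independent of $S^{(t)}$ and has variance at most $\sigma^2\min\{i,t-i\}$. Choose $B>1$ so large that
$$2\sum_{l\ge1}\exp\Big(-\frac{(l^{2/3}+B-1)^2}{2\sigma^2l}\Big)\le\frac12.$$
A path is then successful with probability at least $\frac12\mathbb P(S^{(t)}\in[\Delta t,\Delta t+1])\ge ct^{-1/2}e^{-\rho t}$. The number $U$ of successful paths therefore has $\mathbb EU\ge c$.

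Condition on the errors of one successful path. By (9), a second path sharing exactly $i$ programs with it is successful with probability at most
$$C(t-i)^{-1/2}e^{-\rho(t-i)+b_i/2}.$$
The number of such paths is at most $N_{t-1}/N_{i-1}\le C\sqrt{t/i}\,e^{\rho(t-i)-b_i}$. Since $t/(i(t-i))\le2$,
$$\mathbb EU^2\le\mathbb EU\Big(1+C\sum_{i=1}^{t-1}e^{-b_i/2}\Big)\le C\,\mathbb EU.$$
Hence $\mathbb P(U>0)\ge(\mathbb EU)^2/\mathbb EU^2\ge c_0$.

(b) Each of the $N_j$ founders of depth $j$ has weight $e^{-\lambda j}\phi_j/N_j$. Apply (9) to each founder, using the subadditivity of $\min\{1,\cdot\}$. The probability in question is at most
$$Ct^{-1/2}e^{\rho t}\sum_jN_j\Big(\frac{u_je^{-\lambda j}\phi_j}{N_jAm}\Big)^{1/2}=\frac C{\sqrt A}\,\frac{N_t}{\sqrt t\,e^{\rho t}}\sum_j\Big(u_j\frac{\phi_j}{\phi_t}\frac{N_j}{N_t}e^{\lambda(t-j)}\Big)^{1/2}.$$
Now use $N_t\le C\sqrt t\,e^{\rho t}$ and $N_{t-k}/N_t\le Ce^{-\rho k+k^{2/3}}$. ∎

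### 6.2 Repeated collapse

**Theorem 6.2** (At and below the threshold, there is no floor). *Suppose $\eta\le1-e^{-\sigma^2/8}$. There is a system with $f^*=1$, in which the number of children of each program is bounded in terms of $\sigma$, such that almost surely the unlocked share has positive limit superior and*
$$\liminf_{t\to\infty}\langle f(t)\rangle=0.$$
*If $0<\alpha<\sigma^2/8-\lambda$, the system can be chosen so that almost surely $\langle f(t)\rangle\le t^{-\alpha}$ for infinitely many $t$.*

*Proof.* We choose the fitnesses of a cascade in two cases, and then join infinitely many cascades.

*Case 1: $\lambda<\rho$.* Choose $0<\alpha<\alpha'<\rho-\lambda$, and let
$$a_j=\Big(\frac{t-j+1}{t+1}\Big)^{\alpha'}.$$
Each unlocked program of depth $t$ sends all its offspring to its locked ray. We have
$$\log\frac{\phi_{t-k}}{\phi_t}=\alpha'\sum_{l=1}^k\log\frac{k+1}{l+1}\le\alpha'k.$$
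Since $\phi_0=1$, this gives $\phi_t\ge e^{-\alpha't}$. Thus $\log m\ge(3\rho-\lambda-\alpha')t-O(\log t)$, and $m\ge e^{\rho t}$ for large $t$.

Apply Lemma 6.1(b) with $u_{t-k}=(k+1)^{\alpha'}$. The sum there is bounded uniformly in $t$. So there is a constant $A$ such that, with probability at least $c_0/2$, at time $t$:

- some unlocked program has mass at least $m$;
- the total mass is at most $Am$;
- the fitness-weighted mass is at most $Am(t+1)^{-\alpha'}$.

Call this event a *hit*.

*Case 2: $\lambda=\rho$.* Choose $K$ with $K^{-1/4}\le\rho/2$, and let
$$a_j=\exp\big((t-j+K)^{-1/4}-K^{-1/4}\big).$$
Then $a_t=1$ and $\phi_t\ge e^{-\rho t/2}$, so again $m\ge e^{\rho t}$ for large $t$. Moreover,
$$\log\frac{\phi_{t-k}}{\phi_t}=\sum_{l=1}^k\big((k+K)^{-1/4}-(l+K)^{-1/4}\big)=-\tfrac13k^{3/4}+O(1).$$
The sum in Lemma 6.1(b), with $u_j=1$, is again bounded. For a suitable constant $A$, with probability at least $c_0/2$, some unlocked program $v$ has mass at least $m$ at time $t$ and the total mass is at most $Am$.

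Fix $\delta\in(0,1)$ and extend the cascade. Each unlocked program of depth $t$ sends a fraction $\eta$ to its locked ray, and the rest to one child of fitness $\delta$. That child sends everything to its own locked ray.

Condition on the errors at depths less than $t$, on the event just described, and choose $v$ accordingly. Let $v'$ be its child of fitness $\delta$. Let $Z'$ be the mass at time $t+2$ that does not descend from $v'$. The conditional mean of $Z'$ is at most $e^{2\Delta}Am$. So, with conditional probability at least $1/4$, both $X_v\ge0$ and $Z'\le4e^{2\Delta}Am$.

The error $X_{v'}$ is independent of these events. With a positive probability that does not depend on $t$, it satisfies
$$\delta(1-\eta)e^{X_{v'}}\ge(4e^{2\Delta}A+1)/\delta.$$
When all of this happens, the child of $v'$ has mass at least $(Z'+m)/\delta$ at time $t+2$. Call the whole event a *hit*. Its probability is at least some $p(\delta)>0$, independent of $t$.

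*Joining the cascades.* Take an infinite spine of unlocked programs of fitness one. Each sends a fraction $\eta$ to its locked ray and the rest to the next spine program, with one exception. At depth $s_i-1$, the rest is divided equally between the next spine program and the root of the $i$th cascade, which has horizon $t_i$. Set $s_1=1$ and $s_{i+1}=s_i+t_i+3$. In Case 2, let the parameters $\delta_i$ take each of the values $1/2,1/3,\dots$ infinitely often.

Choose the horizons inductively. Let $\xi_i>0$ be the mass reaching the root of cascade $i$. Its law does not depend on $t_i$. At times $\tau_i=s_i+t_i$ and $\tau_i+2$, there are at most $t_i+K_i$ programs outside cascade $i$, where $K_i$ depends only on the earlier choices. Each has mass at most the exponential of the sum of its ancestors' errors.

Gaussian tails and a union bound thus allow us to choose $t_i\ge s_i$ so large that, with probability at least $1-2^{-i}$,
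$$\text{the mass outside cascade }i\text{ is at most }\xi_ie^{\rho t_i/2}\text{ at both times.}\tag{10}$$
Almost surely, (10) holds for all large $i$.

Hits in different cascades depend on disjoint sets of errors. By the second Borel–Cantelli lemma there are almost surely infinitely many hits, and in Case 2 there are infinitely many for each value of $\delta$.

Masses in cascade $i$ are those calculated above, multiplied by $\xi_i$. Consider a hit for which (10) holds. As $m\ge e^{\rho t_i}$, the unlocked share at time $\tau_i$ is at least $1/(A+1)$. In Case 1, since $\tau_i\le2t_i$,
$$\langle f(\tau_i)\rangle\le A(t_i+1)^{-\alpha'}+e^{-\rho t_i/2}\le\tau_i^{-\alpha}$$
for large $i$. In Case 2, $\langle f(\tau_i+2)\rangle\le2\delta_i$. These bounds prove the theorem. ∎

## 7 Applications to AI alignment

The results can be summarized by one number. Let $\kappa(\eta,\sigma)$ be the largest constant such that $\liminf_t\langle f(t)\rangle\ge\kappa f^*$ almost surely in every system. Without noise, Harris's theorem gives $\kappa=1$. For $\sigma>0$, Sections 4–6 give the following.

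| Locking cost $\lambda$ | Guaranteed fraction of $f^*$ | Locked programs take over in every system |
|---|---|---|
| $\lambda\le\sigma^2/8$ | $\kappa=0$ | no |
| $\sigma^2/8<\lambda\le\sigma^2/2$ | $e^{-2\sigma^2}\le\kappa\le e^{-\sigma^2/2}$ | yes |
| $\lambda>\sigma^2/2$ | $\kappa=e^{-\sigma^2/2}$ | yes |

As in Harris's utility model, let $u(f)$ be the expected utility of a program of true fitness $f$, and put $\overline U(t)=\sum_nx_n(t)u(f_n)$.

**Corollary 7.1** (Utility under noisy evaluation). *Normalize $f^*=1$, and let $u$ be continuous on $[0,1]$. If $\eta>\eta_c$, then in every system, almost surely,*
$$\liminf_t\overline U(t)\ge\min\{u(f):e^{-2\sigma^2}\le f\le1\}.$$
*If $\eta\le\eta_c$, there is a system in which $u(0)$ is almost surely a limit point of $\overline U(t)$.*

*Proof.* The first statement follows from Theorem 5.3 and the boundedness of $u$. For the second, use Theorem 6.2. Along times at which mean fitness tends to zero, Markov's inequality shows that the fitness distribution concentrates at zero. ∎

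This failure occurs even when utility equals true fitness and no program can influence its error. Branching is enough to exploit the noise.

The threshold also says how much testing is needed. Averaging $r$ independent log-scores for each program replaces $\sigma^2$ by $\sigma^2/r$. A positive floor on all trees is then guaranteed exactly when
$$r>\frac{\sigma^2}{8\log(1/(1-\eta))}.$$
For example, take $\eta=0.01$ and $\sigma=1$. Thirteen evaluations per program guarantee more than $85\%$ of $f^*$ in the long run. Twelve guarantee no positive fraction.

## 8 Discussion

Without noise, every positive locking probability gives the same limiting fitness. With independent log-normal noise, the size of $\eta$ decides whether any floor exists. The guarantee does not decline gradually to zero: it stays above $e^{-2\sigma^2}f^*$ for all $\eta>\eta_c$, and vanishes at $\eta_c$ itself.

These are worst-case results in an infinite population. The collapsing trees are built for the purpose and contain exponentially many programs, so they do not show that a typical design process collapses. The independence assumption also matters. An error shared by all programs in a generation cancels from the shares, while a score inherited by locked copies amounts to a change in the fitness function.

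Three questions remain. The first is the exact value of $\kappa$ in the middle row of the table, where we have not tried to optimize the constant in Lemma 5.1. The second is the threshold for other error distributions, or for errors that are partly shared between relatives. The third is whether $\sigma^2/8-\lambda$ is the largest possible exponent for the depth of a collapse.
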